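# Sharp limits for semidefinite optimality intervals in K-means clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sublevel Set method of Meilă and Zhang solves a semidefinite program and returns a radius $\varepsilon$ around a given clustering that contains every clustering at least as good. We determine how small this radius can be. For every data set with well separated clusters, we bound the value of the program from below and above by an explicit function of the margins of the points. In fixed dimension the two bounds match as the separation grows. For balanced spherical Gaussian mixtures, where the true radius is zero, $\varepsilon$ is asymptotically $1.157$ times the Bayes error, for any number $K$ of clusters. Appending many pure noise coordinates raises this constant to about $2e^{K/2+1}/K$ for large $K$. We also find the best conversion of the value of the program into a radius. It halves small radii for balanced clusters, it applies where the original bound gives no guarantee, and it is attained by data on the line.

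## 1 Introduction

The Sublevel Set (SS) method (Meilă, 2018; Meilă and Zhang, 2021) validates a clustering without a model for the data. Its output is an *optimality interval* (OI): a ball around the clustering that provably contains all competitors of equal or smaller loss.

Meilă and Zhang report three observations that their theory does not explain. The intervals are small even when clusters touch. They hardly change with the sample size. Finally, several intervals that fail their validity condition are suspected to be valid anyway. This paper accounts for these observations by finding the limits of the method.

### 1.1 Framing the question

**Two sources of slack.** Step 1 of the method maximizes a matrix discrepancy over a relaxed sublevel set; call the optimal value $\delta^*$. Step 2 converts $\delta^*$ into a fraction of reassigned points. We ask how large $\delta^*$ must be on a given data set, and how much Step 2 can extract from it.

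**What the relaxation measures.** The answer to the first question has the following form.

> **Margin Law (informal).** Split points fractionally between clusters. Charge each fraction its margin, and refund $\lambda$ per unit of Gini impurity created, where $\lambda$ is the largest eigenvalue of the scatter matrix of any cluster. For well separated clusters in fixed dimension, $\delta^*$ is asymptotically the largest weighted mass that can be moved at no net cost.

The mechanism is that splitting points lowers the trace of the clustering matrix. The relaxation can spend the freed trace on the longest axis of the widest cluster, however far away that cluster is. This gives a lower bound on $\delta^*$. The main work is to show that the relaxation can do essentially nothing else. All our errors are multiplicative, so the law remains informative when $\delta^*$ is exponentially small or zero.

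Section 2 gives the definitions. Section 3 treats the two steps on arbitrary data, and Section 4 computes the limits for Gaussian mixtures. Sections 5 to 7 contain related work, numerical values and a discussion. All proofs are in the Appendix.

## 2 Preliminaries and definitions

**Clusterings and their distance.** Let $\mathcal C=\{C_1,\dots,C_K\}$, with $K\ge2$, be a clustering of $x_1,\dots,x_n\in\mathbb R^d$. Cluster $k$ has indicator $1_k$, mean $\mu_k$ and relative size $p_k$. Point $i$ lies in cluster $k(i)$. Put
$$w_{kl}=1/p_k+1/p_l .$$
The matrix $X(\mathcal C)$ has entries $1/|C_k|$ on $C_k\times C_k$ and zeros elsewhere. We write $\Pi=X(\mathcal C)$. The distance $d^{EM}(\mathcal C,\mathcal C')$ is the fraction of points on which two clusterings disagree under the best matching of labels.

**The SS problem.** The relaxation of Peng and Wei (2007) uses
$$\mathcal X=\{X\succeq0:\ X_{ij}\ge0,\ X\mathbf 1=\mathbf 1,\ \operatorname{tr}X=K\},\qquad \operatorname{Loss}(X)=\frac1{2n}\sum_{i,j}X_{ij}|x_i-x_j|^2 .$$
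On clustering matrices this is the K-means loss. Define
$$\delta(X)=K-\operatorname{tr}(\Pi X),\qquad \delta^*=\max\{\delta(X):\ X\in\mathcal X,\ \operatorname{Loss}(X)\le \operatorname{Loss}(\Pi)\}.$$
In the notation of Meilă and Zhang, $\delta^*=K-\kappa(\mathcal C)$. Their OI is $\varepsilon=p_{\max}\delta^*$, and they require $\varepsilon\le p_{\min}$.

**Margins, spread and separation.** Let $\mathbb E$ denote the average over $i\in[n]$, and let $z_i=x_i-\mu_{k(i)}$. The *margin* of point $i$ against cluster $l$ is
$$m_l(i)=|x_i-\mu_l|^2-|z_i|^2 .$$
We call $\mathcal C$ *stationary* if all margins are nonnegative. Fixed points of Lloyd's algorithm, and hence optimal clusterings, are stationary. With $S_k=\mathbb E[1_kzz^\top]$, set
$$\lambda=\max_k\|S_k\|_{\rm op},\qquad \Lambda=\Big\|\sum_kS_k\Big\|_{\rm op},\qquad \rho=\max_{|u|=1}\big(\mathbb E(u\cdot z)^4\big)^{1/4}.$$
Then $\lambda\le\Lambda\le\min(K\lambda,\rho^2)$. Let $\Delta_{kl}=|\mu_k-\mu_l|$ and $\Delta=\min_{k\ne l}\Delta_{kl}$. We assume $\lambda,\Delta>0$ and measure separation by
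$$\eta=\frac{\rho^3}{\lambda\Delta}.$$
For clusters of bounded kurtosis, $\eta$ is of the order of the standard deviation divided by the distance between centers. A small $\eta$ does not require a gap between the clusters.

## 3 The two steps of the Sublevel Set method: matching bounds

### 3.1 The value of the semidefinite program

A *soft assignment* $\theta$ consists of functions $\theta_1,\dots,\theta_K:[n]\to[0,1]$ that sum to one. Its moved mass, margin cost and impurity are
$$A(\theta)=\sum_{k\ne l}w_{kl}\,\mathbb E[1_k\theta_l],\qquad B(\theta)=\sum_l\mathbb E[m_l\theta_l],\qquad G(\theta)=\sum_l\frac{\mathbb E[\theta_l(1-\theta_l)]}{p_l}.$$
The *margin profile* of $\mathcal C$ is the nondecreasing function
$$M(\tau)=\max\{A(\theta):\ B(\theta)\le\tau G(\theta)\},\qquad\tau>0 .$$

**Theorem 1 (Margin Law).** *There is a constant $c$, depending only on a lower bound for $p_{\min}$, such that the following hold for every data set and every stationary clustering.*

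*(a) If $c\eta\le1$ and $\beta=1+c\eta$, then*
$$\beta^{-1}M(\lambda/\beta)\ \le\ \delta^*\ \le\ \beta\,M(\beta\Lambda).$$

*(b) If $cd^{3/2}\eta\le1$ and $\beta=1+cd^{3/2}\eta$, then*
$$\beta^{-1}M(\lambda/\beta)\ \le\ \delta^*\ \le\ \beta\,M(\beta\lambda).$$

Part (a) is dimension free. Section 4 shows that both of its sides are asymptotically attained.

The profile essentially reduces to a minimization in one variable. For a set $U$ of pairs $(i,l)$ with $l\ne k(i)$, define
$$N_U(\tau)=\inf_{1<\gamma\le2}\ \frac1{4(\gamma-1)n}\sum_{(i,l)\in U}w_{k(i)l}\Big(\gamma-\frac{m_l(i)}{\tau w_{k(i)l}}\Big)_+^2 .\tag{1}$$

**Proposition 2.** *Let $\mathcal C$ be stationary. If $U$ contains all pairs with $m_l(i)<2\tau w_{k(i)l}$, then $M(\tau)\le N_U(\tau)$. If no point occurs in two pairs of $U$, then $M(\tau)\ge N_U(\tau)$.*

Theorem 1 has two direct consequences. First, moving half of a point to cluster $l$ has no net cost if $m_l(i)\le\tau w_{k(i)l}/2$. Since $p_{\max}w_{kl}\ge2$, part (a) gives
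$$\varepsilon\ \ge\ \frac1{\beta n}\,\#\Big\{i:\ m_l(i)\le\frac{\lambda w_{k(i)l}}{2\beta}\ \text{ for some }l\ne k(i)\Big\}.$$
Thus the OI counts all points in a slab around each cluster boundary, and the slab does not shrink as $n$ grows.

Second, $M(\tau)=0$ exactly when $m_l(i)\ge\tau w_{k(i)l}$ for all $i$ and $l\neq k(i)$. Li et al. (2020, Theorem 3.3) proved that this condition with $\tau=\lambda$ is necessary for the relaxation to be exact. Part (b) shows that it is sufficient with $\tau=\beta\lambda$.

### 3.2 The best conversion into an optimality interval

Order the clusters so that $p_1\ge p_2\ge\dots\ge p_K$, and define
$$F(\delta)=\frac{p_1p_2\,\delta}{p_1+p_2-p_1\delta},\qquad0\le\delta<1 .$$

**Theorem 3.** *Let $\mathcal C'$ be any clustering with $K$ clusters, and let $\delta=\delta(X(\mathcal C'))$.*

*(a) If $\delta<1$, then $d^{EM}(\mathcal C,\mathcal C')\le F(\delta)\le p_{\max}\delta$.*

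*(b) For every $\delta$, $\ d^{EM}(\mathcal C,\mathcal C')\le p_{\max}\big(\delta+\tfrac12\lfloor\delta\rfloor\big)$.*

Both bounds increase with $\delta$, so substituting $\delta^*$ gives an OI. The original condition $\delta^*\le p_{\min}/p_{\max}$ becomes $\delta^*<1$, and it disappears at the price of a factor $3/2$. The proof uses only the contingency table. It therefore also covers weighted points and the Normalized Cut intervals.

### 3.3 Can the conversion be improved further?

**Proposition 4.** *(a) Fix $n$ and the cluster sizes. Let $t$ be a multiple of $1/n$ with $0<t<p_1$ and $t\le(p_1+p_2)/2$. There are data on the line with two optimal clusterings $\mathcal C,\mathcal C'$ such that $\mathcal C$ has the given sizes and $d^{EM}(\mathcal C,\mathcal C')=t=F(\delta^*)$.*

*(b) Cluster the six points $0,\sqrt2,10,10,11,11$ into three consecutive pairs. Then $\delta^*=1$, and a clustering of equal loss lies at distance $1/2$.*

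One checks that $F(8/9)\le(p_1+p_2)/2$. Hence, for $\delta^*\le8/9$, every valid radius that depends only on the cluster sizes and monotonically on $\delta^*$ is at least $F(\delta^*)-1/n$. When $p_1=p_2$, this holds for all $\delta^*<1$.

Part (b) shows that the factor $3/2$ is optimal. It also exposes a boundary case in Theorems 3 and 4 of Meilă and Zhang: here $\varepsilon=p_{\min}=1/3$, but the distance is $1/2$. Their statements hold once the inequality $\varepsilon\le p_{\min}$ is made strict.

## 4 Population limits for Gaussian mixtures

Fix positive weights $\pi_k$ summing to one, and points $v_1,\dots,v_K\in\mathbb R^{d_0}$ with minimum distance 1. Let $\mathcal N$ be the set of unordered pairs at distance exactly 1. The data are i.i.d. from
$$\mathcal P=\sum_k\pi_kN(sv_k,I_d),\qquad d\ge d_0,$$
where the $v_k$ are padded with zeros. Let $\mathcal C$ be the K-means optimum of the sample. Distinct clusterings have distinct quadratic loss functions, so $\mathcal C$ is almost surely unique. Its true radius is therefore zero.

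We let $n\to\infty$ in one of two regimes:

- **(L)** $d$ is fixed.
- **(H)** $d\to\infty$, with $d^2\le n$ and $\log n=o(d)$.

With $\bar w_{kl}=1/\pi_k+1/\pi_l$ and $\alpha_{kl}=\tau\bar w_{kl}/4$, define
$$\Gamma(\tau)=\min_{1<\gamma\le2}\ \frac1{\gamma-1}\sum_{\{k,l\}\in\mathcal N}\bar w_{kl}(\pi_k+\pi_l)\,\frac{\sinh(\alpha_{kl}\gamma)-\alpha_{kl}\gamma}{\alpha_{kl}^2}.$$
Write $\Phi_s=\Pr(N(0,1)>s/2)$.

**Theorem 5.** *Let $\tau=\pi_{\max}$ in regime (L) and $\tau=1$ in regime (H). For every $\omega>0$ and every sufficiently large fixed $s$,*
$$\Pr\big(\,|\delta^*/\Phi_s-\Gamma(\tau)|\le\omega\,\big)\to1\qquad\text{as }n\to\infty.$$

For equal weights, the Bayes error is asymptotic to $2|\mathcal N|\Phi_s/K$. Letting first $n$ and then $s$ tend to infinity gives
$$\frac{\varepsilon}{\text{Bayes error}}\to\begin{cases}\psi(1/2)\approx1.157&\text{in (L)},\\ \psi(K/2)&\text{in (H)},\end{cases}\qquad \psi(\alpha)=\min_{1<\gamma\le2}\frac{2(\sinh\alpha\gamma-\alpha\gamma)}{\alpha^2(\gamma-1)} .\tag{2}$$
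The optimal conversion $F$ halves both limits.

As $\alpha\to\infty$, $\psi(\alpha)\sim e^{\alpha+1}/\alpha$. So noise coordinates, which change neither the Bayes error nor the true radius, inflate the OI by a factor exponential in $K$.

## 5 Related work

**Distribution free guarantees.** Optimality intervals first appeared in spectral form in Meilă (2006). Step 2 of the SS method rests on Meilă (2012), from which we take the idea of minimizing a concave function over contingency tables. Theorem 3 supplies the exact extremal function and the larger range of validity.

**Exactness of the relaxation.** Awasthi et al. (2015), Iguchi et al. (2017), Li et al. (2020) and X. Chen and Yang (2021) give conditions under which the relaxation is exact. In our notation, the sufficient condition of Li et al. asks for margins above $\Delta_{kl}(w_{kl}\sum_j\|S_j\|_{\rm op})^{1/2}$, while their necessary condition asks for $\lambda w_{kl}$. They also point out the influence of a distant wide cluster. Theorem 1(b) closes this gap for well separated clusters, and it gives the size of $\delta^*$ when exactness fails.

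**Error bounds beyond exactness.** Fei and Chen (2018) and Giraud and Verzelen (2018) prove exponential upper bounds for mixtures, with unspecified constants in the exponent. Controlling the noise through the trace of $(I-\Pi)X(I-\Pi)$ is a device from this literature. Closest to our work, J. Chen and Yang (2026) express a duality gap through margins and obtain the sharp misclassification exponent for Gaussian mixtures. For a different relaxation in block models, Guo et al. (2026) derive matching error exponents from low-margin vertices and leave the prefactors open. These papers measure error against planted labels. Theorem 1 is a two-sided statement about individual data sets, and Theorem 5 identifies a leading constant. The effect of dimension in (2) is invisible at the level of exponents.

**Soft clustering.** Quadratic regularization of memberships goes back to Miyamoto and Umayahara (1998). Here it arises from the relaxation, with its parameter set by the data.

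## 6 Numerical evaluations

The following values are evaluations of our formulas; no semidefinite programs were solved. The limits in (2) are:

| | $K=2$ | $K=4$ | $K=10$ |
|---|---|---|---|
| Regime (L) | 1.157 | 1.157 | 1.157 |
| Regime (H) | 2.51 | 6.72 | 78.3 |

Theorem 3 can also be applied to the values reported by Meilă and Zhang. For their aspirin data, the OI drops from $0.065$ to $0.018$. The largest mean marked invalid in their Table 1 is $\varepsilon=0.28$. With the nominal sizes $(0.4,0.3,0.2,0.1)$, this is $\delta^*=0.7$ and gives the valid radius $0.20$. Thus all the values they marked invalid lie in the range covered by Theorem 3(a).

## 7 Discussion

**What can be improved.** For small $\delta^*$, Step 2 can gain the factor $1+p_1/p_2$ and no more. On the mixtures of Section 4, an interval that vanishes with $n$ therefore requires information beyond $\delta^*$ and the cluster sizes, such as a stronger relaxation. Our lower bounds do not apply to such methods.

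**What remains open.** We have not made the constant $c$ explicit, so Theorem 1 describes the semidefinite program but does not replace it as a numerical certificate. We do not locate the transition between regimes (L) and (H). Outside the range of Proposition 4, we do not determine the optimal conversion for every value of $\delta^*$.

## References

- Awasthi, P., Bandeira, A., Charikar, M., Krishnaswamy, R., Villar, S. and Ward, R. (2015). Relax, no need to round: integrality of clustering formulations. arXiv:1408.4045.
- Chen, J. and Yang, Y. (2026). Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components. arXiv:2612.33677.
- Chen, X. and Yang, Y. (2021). Cutoff for exact recovery of Gaussian mixture models. arXiv:2001.01194.
- Fei, Y. and Chen, Y. (2018). Hidden integrality and semi-random robustness of SDP relaxation for sub-Gaussian mixture model. arXiv:1803.06510.
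- Giraud, C. and Verzelen, N. (2018). Partial recovery bounds for clustering with the relaxed K-means. *Mathematical Statistics and Learning* 1.
- Guo, S., Fang, E. X. and Lu, J. (2026). Tightness and error exponents of SDP with logarithmically many communities. arXiv:2610.09303.
- Iguchi, T., Mixon, D., Peterson, J. and Villar, S. (2017). Probably certifiably correct k-means clustering. arXiv:1509.07983.
- Li, X., Li, Y., Ling, S., Strohmer, T. and Wei, K. (2020). When do birds of a feather flock together? k-means, proximity, and conic programming. arXiv:1710.06008.
- Meilă, M. (2006). The uniqueness of a good optimum for K-means. *ICML*.
- Meilă, M. (2012). Local equivalences of distances between clusterings: a geometric perspective. *Machine Learning* 86.
- Meilă, M. (2018). How to tell when a clustering is (approximately) correct using convex relaxations. *NeurIPS*.
- Meilă, M. and Zhang, H. (2021). Distribution free optimality intervals for clustering. arXiv:2107.14442.
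- Miyamoto, S. and Umayahara, K. (1998). Fuzzy clustering by quadratic regularization. *FUZZ-IEEE*.
- Peng, J. and Wei, Y. (2007). Approximating K-means-type clustering via semidefinite programming. *SIAM Journal on Optimization* 18.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

## Appendix: Proofs

### Conventions and auxiliary propositions

For scalar or vector valued functions on $[n]$, write $\langle a,b\rangle=\mathbb E[a\cdot b]$, $\|a\|_r=(\mathbb E|a|^r)^{1/r}$ and $\|a\|=\|a\|_2$. Matrices act on each coordinate. Let $a\otimes a$ be the matrix with entries $a_i\cdot a_j/n$. Then $\Pi=\sum_k1_k\otimes1_k/p_k$ is an orthogonal projection. Put $Q=I-\Pi$.

Constants in $O(\cdot)$ depend only on a lower bound for $p_{\min}$, which also bounds $K$. We assume that $\eta$ is below a small constant of the same kind. Since $\lambda\le\rho^2$,
$$\rho/\Delta\le\eta,\qquad\rho^3/\Delta=\eta\lambda,\qquad\rho^4/\Delta^2\le\eta^2\lambda .\tag{3}$$
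For a soft assignment, let $R(\theta)=\sum_l\|\theta_l-1_l\|^2/p_l$. Then
$$A(\theta)=\sum_l\|\theta_l-1_l\|_1/p_l,\qquad G(\theta)=A(\theta)-R(\theta).$$

For symmetric $X$ with $X\mathbf1=\mathbf1$, put $q_{kl}=\langle1_k,X1_l\rangle$. Then $\operatorname{Loss}(X)=\langle x,(I-X)x\rangle$, and
$$\delta(X)=K-\sum_kq_{kk}/p_k=\sum_{k<l}w_{kl}q_{kl}.\tag{4}$$

In Propositions 6 to 8, we fix $X\in\mathcal X$ with $\operatorname{Loss}(X)\le\operatorname{Loss}(\Pi)$, and write $\delta=\delta(X)$ and $\theta_l=X1_l$. Then $\theta$ is a soft assignment with $A(\theta)=2\delta$, and $q_{kl}\le\delta$ for $k\ne l$. We have $0\preceq X\preceq I$ and $\delta=\operatorname{tr}(QXQ)$, so
$$|\langle Qa,XQb\rangle|\le\delta\|a\|\|b\| .\tag{5}$$
If $\Pi y=0$, then $y\otimes y\preceq\|\mathbb Eyy^\top\|_{\rm op}\,Q$. Hence, for every $Y\succeq0$,
$$\langle y,Yy\rangle\le\|\mathbb Eyy^\top\|_{\rm op}\operatorname{tr}(QYQ).\tag{6}$$

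For $k\ne l$, let $\zeta_{kl}=2\,1_k\,z\cdot(\mu_k-\mu_l)$. Then $\Pi\zeta_{kl}=0$, $\|\zeta_{kl}\|_4\le2\rho\Delta_{kl}$, and $m_l=\Delta_{kl}^2+\zeta_{kl}$ on $C_k$. Split $C_k$ into a *fringe* and a *core*, with indicators
$$f_{kl}=1_k\,1\{|\zeta_{kl}|>\Delta_{kl}^2/4\},\qquad\bar f_{kl}=1_k-f_{kl}.$$
Pointwise, $f_{kl}\le16\zeta_{kl}^2/\Delta_{kl}^4$ and $|m_l|f_{kl}\le20\zeta_{kl}^2/\Delta_{kl}^2$. Therefore
$$\|f_{kl}\|=O(\rho^2/\Delta_{kl}^2),\qquad\|m_lf_{kl}\|=O(\rho^2).\tag{7}$$
Finally, define
$$r_{kl}=\langle\bar f_{kl},X\bar f_{lk}\rangle,\qquad T_{kl}=\frac1n\sum_{i\in C_k,\,j\in C_l}X_{ij}\big(\Delta_{kl}^2+\zeta_{kl}(i)+\zeta_{lk}(j)\big).$$

**Proposition 6.** *We have $\sum_{k<l}T_{kl}\le\langle z,Xz\rangle$ and $\delta=O(\rho^4/\Delta^4)$. This requires only that $\rho/\Delta$ be small; $\mathcal C$ need not be stationary.*

*Proof.* Write $x=\Pi x+z$. On $C_k$ we have $(I-X)\Pi x=\sum_l\theta_l(\mu_k-\mu_l)$. Expanding the loss gives
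$$\operatorname{Loss}(X)=\sum_{k<l}\Delta_{kl}^2q_{kl}+\sum_{k\ne l}\langle\zeta_{kl},\theta_l\rangle+\|z\|^2-\langle z,Xz\rangle .$$
Since $\|z\|^2=\operatorname{Loss}(\Pi)$, the first claim follows.

Hölder's inequality gives $|\langle\zeta_{kl},\theta_l\rangle|\le2\rho\Delta_{kl}q_{kl}^{3/4}$. By Young's inequality,
$$T_{kl}\ge\tfrac12\Delta_{kl}^2q_{kl}-O(\rho^4/\Delta_{kl}^2).$$
By (6), $\langle z,Xz\rangle\le\rho^2\delta$. Using (4), we get $\Delta^2\delta=O(\rho^2\delta+\rho^4/\Delta^2)$. The first term on the right can be absorbed into the left. □

**Proposition 7.** *If $\mathcal C$ is stationary, then*
$$T_{kl}\ge(1-O(\eta))\big(\langle m_lf_{kl},\theta_l\rangle+\langle m_kf_{lk},\theta_k\rangle\big)+\tfrac12\Delta_{kl}^2r_{kl}-O(\eta\lambda)\delta .$$

*Proof.* Write $f,\bar f,\zeta,m$ for $f_{kl},\bar f_{kl},\zeta_{kl},m_l1_k$, and use primes when $k$ and $l$ are exchanged. On $C_k\times C_l$,
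$$1=\bar f_i\bar f'_j+f_i+f'_j-f_if'_j .$$
The cost of the pair $(i,j)$ in $T_{kl}$ equals both $m_i+\zeta'_j$ and $\zeta_i+m'_j$. It is at most $m_i+m'_j$, and it is at least $\Delta_{kl}^2/2$ when both points are in the core. As $X$ has nonnegative entries,
$$T_{kl}\ge\tfrac12\Delta_{kl}^2r_{kl}+V+V',\qquad V=\langle mf,\theta_l\rangle+\langle f,X\zeta'\rangle-\langle mf,Xf'\rangle ,$$
where $V'$ is the symmetric expression.

Let $\varphi=\mathbb Ef/p_k$, $\varphi'=\mathbb Ef'/p_l$ and $\chi=\mathbb E[mf]/p_k$. By (7), $\varphi,\varphi'=O(\rho^4/\Delta_{kl}^4)$ and $0\le\chi=O(\rho^4/\Delta_{kl}^2)$.

Stationarity gives $\zeta'\ge-\Delta_{kl}^21_l$. Using $f=\varphi1_k+Qf$ and (5),
$$\langle f,X\zeta'\rangle=\varphi\langle1_k,X\zeta'\rangle+\langle Qf,XQ\zeta'\rangle\ge-\varphi\Delta_{kl}^2q_{kl}-\delta\|f\|\|\zeta'\|\ge-O(\eta\lambda)\delta .$$
Since $Qf'\le1_l$ pointwise, we also have
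$$\begin{aligned}\langle mf,Xf'\rangle&=\varphi'\langle mf,\theta_l\rangle+\chi\langle1_k,XQf'\rangle+\langle Q(mf),XQf'\rangle\\&\le\varphi'\langle mf,\theta_l\rangle+\chi q_{kl}+\delta\|mf\|\|f'\| .\end{aligned}$$
By (3) and (7), the last two terms are $O(\eta\lambda)\delta$, and $\varphi'=O(\eta)$. The same estimates apply to $V'$. □

**Proposition 8.** *We have*
$$\langle z,Xz\rangle\le\Lambda(\delta-R(\theta))+O(\eta\lambda)\delta.$$
*If $d^{3/2}\eta$ is small, we also have*
$$\langle z,Xz\rangle\le\lambda(\delta-R(\theta))+\tfrac14\sum_{k<l}\Delta_{kl}^2r_{kl}+O(d^{3/2}\eta\lambda)\delta .$$

*Proof.* Let $y$ satisfy $\Pi y=0$ and $\|u\cdot y\|_4\le\rho$ for all unit vectors $u$. Put $\tau=\|\mathbb Eyy^\top\|_{\rm op}\le\rho^2$. Write $X=Y+X\Pi X$, where
$$Y\succeq X-X^2\succeq0,\qquad X\Pi X=\sum_l\theta_l\otimes\theta_l/p_l .$$
Since $\|\theta_l-1_l\|_1\le2\delta$, we have $\|\Pi(\theta_l-1_l)\|=O(\delta)$. Thus
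$$\operatorname{tr}(QYQ)=\delta-\sum_l\|Q(\theta_l-1_l)\|^2/p_l=\delta-R(\theta)+O(\delta^2).$$
By Hölder's inequality,
$$\langle y,X\Pi Xy\rangle=\sum_l|\mathbb E[y(\theta_l-1_l)]|^2/p_l=O(\rho^2\delta^{3/2}).$$
Proposition 6 and (3) give $\rho^2\delta^{1/2}=O(\eta\lambda)$. So, by (6),
$$\langle y,Xy\rangle\le\tau(\delta-R(\theta))+O(\eta\lambda)\delta.\tag{8}$$
Taking $y=z$ proves the first claim.

For the second, take $y=(1_1z,\dots,1_Kz)\in\mathbb R^{Kd}$. Here $\tau=\lambda$, and $\mathbb E(u\cdot y)^4\le\rho^4\sum_k|u_k|^4\le\rho^4$. So (8) applies, and
$$\langle z,Xz\rangle=\langle y,Xy\rangle+2\sum_{k<l}\langle1_kz,X(1_lz)\rangle .$$
Fix $k<l$. Let $L=\Delta_{kl}/8$ and $\varrho=\|z\|_4\le\sqrt d\,\rho\le L$. Let $a=1_kz\,1\{|z|\le L\}$, and define $a'$ in the same way on $C_l$. Then
$$|a|\le L\bar f_{kl},\qquad\|1_kz-a\|\le\varrho^2/L,\qquad|\mathbb Ea|\le\varrho^4/L^3.$$
In particular, $|Qa|\le L\bar f_{kl}+O(\varrho^4/L^3)1_k$ pointwise, and likewise for $a'$. Apply (5), and then use the nonnegativity of the entries of $X$:
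$$\langle1_kz,X(1_lz)\rangle\le\langle Qa,XQa'\rangle+2\delta\varrho^3/L\le L^2r_{kl}+O(\varrho^3/L)\delta .$$
Finally, $2L^2\le\Delta_{kl}^2/4$ and $\varrho^3/L=O(d^{3/2}\eta\lambda)$. □

**Proposition 9.** *Let $\mathcal C$ be stationary and $0<\tau\le2\rho^2$. Let $\theta$ attain $M(\tau)$, with values $A,B,G$. Then $A=O(\rho^4/\Delta^4)$. The matrix*
$$X_0=\sum_l\frac{\theta_l\otimes\theta_l}{\mathbb E\theta_l}$$
*satisfies all constraints of $\mathcal X$ except possibly the trace constraint, and*
$$G':=K-\operatorname{tr}X_0=(1+O(A))G,\qquad\operatorname{Loss}(X_0)\le\operatorname{Loss}(\Pi)+\tau G,\qquad\delta(X_0)\ge(1-O(A))A .$$

*Proof.* Core points have margin at least $3\Delta^2/4$. By (7), $A=O(\rho^4/\Delta^4)+O(B/\Delta^2)$. Since $B\le\tau G\le2\rho^2A$, the bound on $A$ follows.

The matrix $X_0$ is positive semidefinite, has nonnegative entries, and satisfies $X_0\mathbf1=\sum_l\theta_l=\mathbf1$. Both $\mathbb E\theta_l$ and $\langle1_l,\theta_l\rangle$ equal $(1+O(A))p_l$. The trace formula follows from $G'=\sum_l\mathbb E[\theta_l(1-\theta_l)]/\mathbb E\theta_l$. Next,
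$$\operatorname{Loss}(X_0)=\sum_l\min_\mu\mathbb E[\theta_l|x-\mu|^2]\le\sum_l\mathbb E[\theta_l|x-\mu_l|^2]=\operatorname{Loss}(\Pi)+B .$$
Keeping only the terms $k$ and $l$ of $X_0$ gives
$$\langle1_k,X_01_l\rangle\ge(1-O(A))\big(\langle1_k,\theta_l\rangle+\langle1_l,\theta_k\rangle\big).$$
The last claim now follows from (4). □

### Proof of Theorem 1

*Lower bound.* It suffices to treat (a). Apply Proposition 9 with $\tau=\lambda/\beta$. Choose $k$ and a unit vector $u$ such that $y=1_k\,u\cdot z$ has $\|y\|^2=\lambda$. Define
$$y_0=y\,1\{|y|\le\Delta\},\qquad b=\frac{\mathbb E[\theta_ky_0]}{\mathbb E[\theta_k1_k]},\qquad h=\theta_k1_k\,(y_0-b).$$
Then $\Pi h=0$ and $|h|\le2\Delta\theta_k$. We have
$$\|y-y_0\|\le\rho^2/\Delta,\qquad\|(1_k-\theta_k)y_0\|\le\Delta\sqrt A=O(\rho^2/\Delta).$$
Since $\mathbb Ey=0$, it follows that $b=O(\rho^2/\Delta)$. By (3), $\|h-y\|=O(\eta\sqrt\lambda)$. Hence $\|h\|^2$ and $\langle h,u\cdot x\rangle=\langle h,y\rangle$ both equal $(1+O(\eta))\lambda$.

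Set
$$X=X_0+G'\,\frac{h\otimes h}{\|h\|^2}.$$
This matrix is positive semidefinite, with unit row sums and trace $K$. The $(i,j)$ entry of the added term has absolute value at most
$$O(A\Delta^2/\lambda)\,\theta_k(i)\theta_k(j)/n=O(\eta^2)\,\theta_k(i)\theta_k(j)/n\le(X_0)_{ij}.$$
So $X\in\mathcal X$. For large enough $c$,
$$\operatorname{Loss}(X)-\operatorname{Loss}(\Pi)\le\tau G-(1-O(\eta))\lambda G\le0 .$$
Since $\Pi h=0$, we conclude that $\delta^*\ge\delta(X)=\delta(X_0)\ge M(\tau)/\beta$.

*Upper bound.* Let $(\tau,\eta')$ be $(\Lambda,\eta)$ in case (a) and $(\lambda,d^{3/2}\eta)$ in case (b). Let $X$ attain $\delta=\delta^*$, and let $\theta_l=X1_l$.

Define a soft assignment $\tilde\theta$ that moves only fringe points. On $C_k$, set $\tilde\theta_l=f_{kl}\theta_l$ for $l\ne k$, and give the remainder to $\tilde\theta_k$. Then $R(\tilde\theta)\le R(\theta)$. Propositions 6, 7 and 8 give
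$$(1-O(\eta))B(\tilde\theta)+\tau R(\tilde\theta)+\tfrac14\Delta^2\sum_{k<l}r_{kl}\le(1+O(\eta'))\,\tau\delta .\tag{9}$$
All terms on the left are nonnegative, so $\sum_{k<l} r_{kl}=O(\eta^2)\delta$. Also,
$$q_{kl}\le r_{kl}+\langle f_{kl},\theta_l\rangle+\langle f_{lk},\theta_k\rangle.$$
By (4), these two facts imply $\delta\le(1+O(\eta))A(\tilde\theta)$. Substituting into (9),
$$B(\tilde\theta)+\tau R(\tilde\theta)\le\sigma\tau A(\tilde\theta)\qquad\text{for some }1\le\sigma\le1+O(\eta').$$
Let $\theta'_l=1_l+(\tilde\theta_l-1_l)/\sigma$. This divides $A$ and $B$ by $\sigma$, and $R$ by $\sigma^2$. Therefore $B(\theta')\le\sigma\tau G(\theta')$, and so $A(\tilde\theta)\le\sigma M(\sigma\tau)$. Enlarging $c$ completes the proof. □

### Proof of Proposition 2

Let $\nu$ give mass $w_{k(i)l}/n$ to the pair $(i,l)$, and let $\xi(i,l)=m_l(i)/(\tau w_{k(i)l})\ge0$. For a soft assignment, put $t(i,l)=\theta_l(i)$. Then
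$$A=\int t\,d\nu,\qquad B=\tau\int t\xi\,d\nu,\qquad R\ge\int t^2d\nu .$$
The last relation is an equality if each point moves to at most one other cluster. So $B\le\tau G$ implies $\int t(\xi-1+t)\,d\nu\le0$, and the converse holds in that case. For $1<\gamma\le2$, this inequality gives
$$(\gamma-1)\int t\,d\nu\le\int t(\gamma-\xi-t)\,d\nu\le\frac14\int(\gamma-\xi)_+^2\,d\nu .\tag{10}$$
Pairs with $\xi\ge2$ do not contribute on the right. This proves the upper bound.

For the lower bound, take $t=\frac12(\gamma-\xi)_+\le1$ on $U$, and $t=0$ elsewhere. Then
$$\int t(\xi-1+t)\,d\nu=\frac14\int_U(\gamma-\xi)_+(\xi+\gamma-2)\,d\nu .$$
If $\xi<1$ somewhere on $U$, this is negative at $\gamma=1$ and nonnegative at $\gamma=2$. At a root in $(1,2]$, the assignment is feasible and (10) holds with equality, with the integrals taken over $U$. If $\xi\ge1$ on $U$, letting $\gamma\downarrow1$ gives $N_U(\tau)=0$. □

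### Proof of Theorem 3

Let $a_{kl}=|C_k\cap C'_l|/|C_k|$. Then $\delta=D(a)$, where
$$D(a)=K-\sum_l\frac{\sum_kp_ka_{kl}^2}{\sum_kp_ka_{kl}} .$$
With zero columns contributing zero, $D$ is continuous and concave on the row stochastic matrices.

Let $\sigma(l)$ be a row holding a largest entry of column $l$, and let $s_k=\sum_{l:\sigma(l)=k}a_{kl}\le1$. Each fraction in $D$ is at most the largest entry of its column. Hence
$$\sum_k(1-s_k)\le D(a).\tag{11}$$

(b) Let $j$ be the number of rows outside the range of $\sigma$. By (11), $j\le\lfloor\delta\rfloor$. Match each row having $j_k\ge1$ preimages to the best of them. The fraction of that row left unmatched is at most
$$1-s_k/j_k\le(1-s_k)+(j_k-1)/2 .$$
Every other row loses at most $1=1-s_k$. The numbers $j_k-1$ sum to $j$. Weighting the rows by $p_k\le p_{\max}$ proves (b).

(a) If $\delta<1$, then $\sigma$ is a bijection, and we relabel so that it is the identity. By (11), $a$ lies in the simplex
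$$\mathcal S=\Big\{b\text{ row stochastic}:\ \sum_{k\ne l}b_{kl}\le1\Big\}.$$
For $b\in\mathcal S$ and $k\neq l$, we have $b_{kl}+(1-b_{ll})\le1$. So the diagonal entries are column maxima, and (11) gives $D(b)\ge\sum_{k\ne l}b_{kl}$.

Let $e=\sum_{k\ne l}p_ka_{kl}$, so that $d^{EM}(\mathcal C,\mathcal C')\le e$. We may assume $e>0$. Minimize $D$ over the slice of $\mathcal S$ on which $\sum_{k\ne l}p_kb_{kl}=e$. By concavity, some minimizer is a vertex of the slice, and so lies on an edge of $\mathcal S$. On edges that avoid the identity matrix, $D\ge1>\delta$. Hence this minimizer has a single nonzero off-diagonal entry, $b_{kl}=e/p_k$. Evaluating $D$ there gives
$$\delta\ge\phi(p_k,p_l),\qquad\phi(u,v)=\frac{e(u+v)}{u(v+e)},\qquad e\le p_k.$$
The function $\phi$ decreases in $u$, and it is nonincreasing in $v$ when $u\ge e$. Also $\phi(p_2,p_1)\ge\phi(p_1,p_2)$. Therefore $\delta\ge\phi(p_1,p_2)$, which rearranges to $e\le F(\delta)$. Finally, $F(\delta)\le p_1\delta$ because its denominator is at least $p_2$. □

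### Proof of Proposition 4

Suppose the data take exactly $K+1$ values $y_a$, with frequencies $\nu_a$ and indicators $1_a$. Merging the values $a$ and $b$ gives a clustering of loss
$$W_{ab}=\frac{|y_a-y_b|^2}{1/\nu_a+1/\nu_b}.$$
Suppose exactly two pairs minimize $W_{ab}$, and let $\mathcal C,\mathcal C'$ be the resulting clusterings. We claim that both are optimal and that $\delta^*=\delta(X(\mathcal C'))$.

For $X\in\mathcal X$, put $e_{ab}=(1/\nu_a+1/\nu_b)\langle1_a,X1_b\rangle\ge0$. Let $\Pi_0$ be the matrix of the partition into the $K+1$ values. As in (4),
$$\sum_{a<b}e_{ab}=K+1-\operatorname{tr}(\Pi_0X)\ge1,\qquad\operatorname{Loss}(X)=\sum_{a<b}e_{ab}W_{ab}.$$
This proves optimality. It also shows that, on the sublevel set, $e$ is a probability vector supported on the two minimizing pairs. By (4), $\delta(X)$ is linear in $e$, and the claim follows.

(a) Place masses $p_1-t$, $t$ and $p_2$ at the points
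$$-\Big(\frac1{p_1-t}+\frac1t\Big)^{1/2},\qquad0,\qquad\Big(\frac1t+\frac1{p_2}\Big)^{1/2}.$$
Place each other cluster at a single point far from all the rest. The two adjacent pairs have $W=1$, and all other pairs have $W>1$. Let $\mathcal C$ merge the first pair. Then $\mathcal C'$ moves mass $t$ from cluster 1 to cluster 2. So $\delta^*=t(p_1+p_2)/(p_1(p_2+t))$, that is, $F(\delta^*)=t$. The distance is $\min(t,p_1+p_2-t)=t$.

(b) The minimizing pairs are $\{0,\sqrt2\}$ and $\{10,11\}$, both with $W=1/6$. For $\mathcal C'=\{\{0\},\{\sqrt2\},\{10,10,11,11\}\}$, we have $\operatorname{tr}(\Pi X(\mathcal C'))=2$. A best matching keeps three of the six points. □

### Proof of Theorem 5

Here constants may depend on the $\pi_k$ and $v_k$, but not on $n$, $d$ or $s$. Statements about the sample hold with probability tending to one, for each large fixed $s$. We write $o_n(1)$ for terms that vanish as $n\to\infty$ with $s$ fixed, and $o_s(1)$ for terms that vanish as $s\to\infty$.

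Write $x_i=sv_{\ell(i)}+g_i$, where $\ell(i)$ is the true label. We use three standard facts, valid in both regimes (Vershynin, 2018, Chapters 4, 5 and 8).

1. Since $d=o(n)$, the label frequencies converge to $\pi_k$, $|\mathbb E[1_{\ell=k}\,g]|\to0$, and $\|\mathbb E[1_{\ell=k}\,gg^\top]-\pi_kI\|_{\rm op}\to0$.
2. $\max_{|u|=1}\|u\cdot g\|_4\le3$. Indeed, by the Chevet–Gordon inequality, the $\ell_2\to\ell_4$ norm of an $n\times d$ standard Gaussian matrix has mean at most $(3n)^{1/4}+\sqrt d$. This norm is 1-Lipschitz in the entries, and $d^2\le n$.
3. Empirical frequencies approach $\mathcal P$-probabilities uniformly over intersections of at most $K+1$ open or closed half-spaces, since this class has VC dimension $O(d)=o(n)$.

*Step 1: the optimal clustering.* The clustering by true labels has $\rho\le4$ and $\Delta=s+o_n(1)$, and its loss is at least that of $\mathcal C$. Apply Proposition 6 and Theorem 3 to it. After relabeling, $\mathcal C$ differs from the true labels on a set of mass $O(s^{-4})$. Facts 1 and 2 and Hölder's inequality then give
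$$p_k=\pi_k+O(s^{-4}),\qquad\mu_k=sv_k+O(s^{-3}).\tag{12}$$
The difference $z-g$ is $O(s)$ on that set and $O(s^{-3})$ elsewhere. So $\|z-g\|_4=O(1)$ and $\|z-g\|=O(1/s)$. Therefore $\rho=O(1)$, and $S_k=\pi_kI+O(1/s)$ in operator norm. Consequently,
$$\lambda=\pi_{\max}+O(1/s),\qquad\Lambda=1+O(1/s),\qquad\eta=O(1/s).\tag{13}$$

*Step 2: the distribution of small margins.* Let $H=10/\pi_{\min}$, and fix any centers satisfying (12). For $0\le t\le H$, let $E_{kl}(t)$ be the part of the Voronoi cell of $\mu_k$ on which
$$m(x):=|x-\mu_l|^2-|x-\mu_k|^2\le t.$$
We claim that, uniformly in $t$, $d$ and the centers,
$$\frac{\mathcal P(E_{kl}(t))}{\Phi_s}=1_{\{k,l\}\in\mathcal N}\int_0^t\frac{\pi_ke^{m/4}+\pi_le^{-m/4}}4\,dm+o_s(1),\tag{14}$$
and that $\mathcal P(E_{kl}(H)\cap E_{kl'}(H))=o_s(1)\Phi_s$ for $l\ne l'$.

By projecting on the span of all the $v_j$ and $\mu_j$, we may assume $d\le2K$. Three points at mutual distances at least 1 do not fit in a ball of radius below $1/\sqrt3$. So we can fix $b>0$ such that any ball of radius $\frac12+3b$ contains at most two of the $v_j$, and contains two only if they form a pair in $\mathcal N$.

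The event $|g|>(\frac12+b)s$ has probability $o_s(1)\Phi_s$, and we discard it. Call an index $k$ *close* if $|x-\mu_k|\le(\frac12+2b)s$. At most two indices are close, and two close indices form a pair in $\mathcal N$. If $x$ comes from component $j$, then every $k$ with $|x-\mu_k|^2\le|x-\mu_j|^2+H$ is close.

Thus $x\in E_{kl}(H)$ forces $\{k,l\}\in\mathcal N$, $j\in\{k,l\}$ and $x\notin E_{kl'}(H)$. Conversely, if $j\in\{k,l\}$ and $0\le m(x)\le t$, then $k$ and $l$ are the only close indices, so $x\in E_{kl}(t)$.

For $\{k,l\}\in\mathcal N$, the variable $m(x)$ is normal under components $k$ and $l$. Its mean is $\pm s^2+O(s^{-2})$ respectively, and its variance is $4s^2+O(s^{-2})$. On $[0,H]$ its density is therefore
$$(1+o_s(1))\,\frac{e^{-s^2/8}\,e^{\pm m/4}}{2s\sqrt{2\pi}}=(1+o_s(1))\,\Phi_s\,\frac{e^{\pm m/4}}4 .$$
This proves the claim. By Fact 3, it also holds for the empirical frequencies with the data dependent centers of $\mathcal C$.

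*Step 3: the margin profile.* Let $\tau'=\tau+O(1/s)$. Apply Proposition 2 first to the set of all pairs with margin at most $H$. Then apply it to the same set with the points that occur more than once removed.

In both cases, Step 2 and integration by parts show that the sum in (1), taken at $\tau'$ and divided by $n\Phi_s$, equals
$$\sum_{\{k,l\}\in\mathcal N}\bar w_{kl}(\pi_k+\pi_l)\int_0^\infty\Big(\gamma-\frac m{4\alpha_{kl}}\Big)_+^2\,\frac{\cosh(m/4)}2\,dm+o_s(1),$$
uniformly in $\gamma\in[1,2]$. The integral equals $4(\sinh\alpha_{kl}\gamma-\alpha_{kl}\gamma)/\alpha_{kl}^2$. It is bounded away from zero on $[1,2]$, so the error is uniformly multiplicative and passes through the infimum. Hence
$$M(\tau')=(\Gamma(\tau)+o_s(1))\,\Phi_s .\tag{15}$$
Together with (13) and Theorem 1, this proves the result in regime (L), and the upper bound in regime (H).

*Step 4: the lower bound in regime (H).* Apply Proposition 9 with $\tau'=1-1/s$. It gives $A=O(s^{-4})$, and by (15), $A=(\Gamma(1)+o_s(1))\Phi_s$. By (14), for a small fixed $t>0$, pairs with margin at most $t$ contribute at most $A/2$ to $A$. So $G\ge B\ge c'\Phi_s$ for a constant $c'>0$. In particular, $G$ stays bounded away from zero as $n\to\infty$.

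We now spread the freed trace over all the noise directions. Let $y$ consist of the last $d-d_0$ coordinates of $x$, centered by their sample mean. Put $Y=y\otimes y/\|y\|^2$, so that $Y\succeq0$, $Y\mathbf1=0$ and $\operatorname{tr}Y=1$. By Fact 1, $S=\mathbb Eyy^\top=I+o_n(1)$ in operator norm. Hence
$$\langle x,Yx\rangle\ge\frac{\operatorname{tr}S^2}{\operatorname{tr}S}=1+o_n(1),\qquad\operatorname{tr}(\Pi Y)\le\frac{K\|S\|_{\rm op}}{\operatorname{tr}S}=o_n(1).$$

Since $\log n=o(d)$, Bernstein's inequality and a union bound show that the uncentered noise vectors have norms $O(\sqrt d)$ and pairwise inner products $O(\sqrt{d\log n})$. Centering changes these products by $o(\sqrt d)$. So $nY_{ij}\ge-b_n$ for all $i,j$, where $b_n=O(\sqrt{\log n/d})\to0$. Define
$$X=(1-b_n)X_0+b_n\,\mathbf1\otimes\mathbf1+G''Y,\qquad G''=(1-b_n)G'+b_n(K-1).$$
This matrix is positive semidefinite, with unit row sums and trace $K$. Its entries are nonnegative because $G''\le1$. So $X\in\mathcal X$.

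The difference $\operatorname{Loss}(\mathbf1\otimes\mathbf1)-\operatorname{Loss}(\Pi)$ is the between-cluster variance, which is $O(s^2)$. Therefore
$$\operatorname{Loss}(X)-\operatorname{Loss}(\Pi)\le\tau'G-G'+o_n(1)\le-\big(1/s-O(s^{-4})\big)G+o_n(1)<0 .$$
It follows that
$$\delta^*\ge\delta(X)\ge\delta(X_0)-o_n(1)\ge(\Gamma(1)-o_s(1))\,\Phi_s ,$$
which completes the proof. □
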